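# Optimal Basis Sizes for Uniform Approximation of the Prosumers' Best Response in Energy Trading Games

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kampezidou, Romberg, Vamvoudakis and Mavris solve a Stackelberg game between a demand-response (DR) aggregator and prosumers by fitting the cumulative best response in $K$ fixed basis functions, using least squares under uniformly random prices. Their utility bounds depend on the largest residual of the infinite-sample fit. This work determines how small that residual can be. For a fixed number $T\ge2$ of hours and normalized populations, the worst-case residual of the best basis is $\Theta(K^{-1/(T-1)})$, and a single prosumer forces the lower bound. If least squares is replaced by a minimax fit, the optimal order becomes $\Theta(K^{-1/2-1/(T-1)})$. For a 24-hour market, accuracy $\epsilon\to0$ therefore takes $\Theta(\epsilon^{-23})$ basis functions in the first case and $\Theta(\epsilon^{-1.84})$ in the second. Finally, for $T\ge5$, a one-prosumer game is given in which least squares with polynomials of growing total degree diverges. Along infinitely many degrees, the predicted profit tends to infinity while the true loss stays bounded away from zero.

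## I. Introduction

Flexible loads reach the day-ahead electricity market through an aggregator, who commits to hourly quantities on their behalf. When the loads keep their constraints private, the aggregator must bid from a learned model of their response to prices. She optimizes that model, so accuracy at a typical price is not enough: the optimizer can select the very price at which the model is worst.

In [1], the model is a linear combination of $K$ basis functions, trained by recursive least squares on uniformly random prices. Both utility bounds of [1, Theorem 2] contain a positive multiple of $\epsilon_m^{\max}$, the largest residual of the exact least-squares fit. This quantity is stated there to vanish as $K\to\infty$, but no basis or rate is specified. The present paper finds the best rate over all bases, and shows how much of the error is caused by the squared loss.

*Related Work:* Approximations of the lower-level solution map were used for bilevel programs in [2]. Pricing from observed demand is studied in [3], [4], and a recent method for demand-side management seeks stationary points with a parametric model [5]. These works do not address the size of a linear model.

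The two quantities studied here are versions of the Kolmogorov width and of Temlyakov's orthoprojection width [6], [7]. For the univariate Sobolev class $W_1^2$ in the uniform norm, they have the classical orders $K^{-3/2}$ and $K^{-1}$, which is essentially the case $T=2$ below. For larger $T$, the usual descriptions of the response do not give the answer. Lipschitz functions of $T-1$ variables have Kolmogorov width of order $K^{-1/(T-1)}$. Even single hinges with arbitrary directions have width at least of order $K^{-3/(2(T-1))}$ [8].

Least squares at well-chosen points loses at most a factor $O(\sqrt K)$ against best uniform approximation [9]. Its amplification of misspecification through the Lebesgue constant is analyzed in [10]. Lower bounds based on Lebesgue constants allow an arbitrary target function, whereas here the target must be the response of actual prosumers. The divergence example is related to Pinsky's phenomenon [11] and to the summability theory of product Jacobi series [12].

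*Contributions:* The results concern infinite-sample fits and populations normalized as in Assumption 1. First, for fixed $T$, the optimal least-squares residual under uniform prices is shown to have order $K^{-1/(T-1)}$. For well-conditioned bases, the same lower bound holds for the error in the predicted equilibrium utility. Second, the optimal minimax residual is shown to have order $K^{-1/2-1/(T-1)}$, with no logarithmic gap. The exponent of $1/\epsilon$ in the basis size is then below two for every $T$, although the constant grows at least exponentially in $T$. Third, for $T\ge5$, the convergence $\epsilon_m^{\max}\to0$ is disproved for total-degree polynomials.

*Nomenclature:*

| Symbol | Meaning |
|---|---|
| $T$, $n=T-1$, $K$ | hours, independent price differences, basis size |
| $p\in\mathbb P=[0,1]^T$, $\lambda$ | aggregator's prices, market prices |
| $u,\ x^o,\ W,\ a$ | inelasticity, schedule, daily demand, flexibility |
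| $d(p)$, $d^o$ | cumulative response, cumulative schedule |
| $\mathcal V$, $P_{\mathcal V}$ | span of the basis, least-squares projection onto it |
| $\lVert f\rVert_\infty$ | maximum over the domain of $\lVert f(p)\rVert_2$ |
| $\operatorname{osc}(w)$ | $\max_t w_t-\min_t w_t$ |
| $e_t$, $\mathbf 1_S$, $v_+$ | unit vector, indicator vector, $\max(v,0)$ |
| $c_T,\ C_T$ | positive constants depending only on $T$, which may change between lines |

Section II recalls the game and defines the two residuals. Section III determines their orders, Section IV presents the divergence example, and Section V concludes. The two longer proofs are in the Appendix.

## II. Stackelberg Game Formulation

The game is that of [1], with $T\ge2$ and any fixed $a\ge1$. The currency is scaled so that the price cap $\min_t\lambda_t$ equals one.

### A. The prosumer's problem

A prosumer is a triple $(u,x^o,W)$ with $u>0$, $x^o\ge0$ and $0\le W\le a\mathbf 1^{\mathsf T}x^o$. Given $p$, she maximizes $p^{\mathsf T}(x^o-x)-u\|x^o-x\|_2^2$ over
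$$\mathbb X=\{x:\ \mathbf 1^{\mathsf T}x=W,\ 0\le x\le ax^o\}.$$
Her response $x^\star(p)$ is the Euclidean projection of $x^o-p/(2u)$ onto $\mathbb X$. It is defined on all of $\mathbb R^T$, is Lipschitz with constant $1/(2u)$, and does not change when a constant is added to all prices.

Call a prosumer *standard* if $u=1/2$. The prosumer $(u/\omega,\omega x^o,\omega W)$ has response $\omega x^\star$ and is called a copy of *weight* $\omega$. Thus every prosumer is a copy, of weight $1/(2u)$, of a standard one.

**Remark 1.** Suppose a standard prosumer has $0<W\le x_t^o$ in every hour with $x_t^o>0$. The upper bounds in those hours are then redundant, and in those hours
$$x_t^\star(p)=(x_t^o-p_t-\theta)_+, \tag{1}$$
where $\theta$ is the unique number that makes the total equal to $W$.

### B. The aggregator's problem

Write $d=\sum_i x_i^\star$ and $d^o=\sum_i x_i^o$. The aggregator maximizes
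$$g(p)=(\lambda-p)^{\mathsf T}(d^o-d(p))$$
over $\mathbb P$. Given a fit $\hat d$, she instead chooses a maximizer $\hat p$ of $\tilde g(p)=(\lambda-p)^{\mathsf T}(d^o-\hat d(p))$ and bids $d^o-\hat d(\hat p)$.

**Assumption 1.** The population is finite, $\sum_i1/(2u_i)\le1$, and $d_t^o\le4$ for every $t$.

Any population satisfies this after a change of the energy unit. Let $\mathcal D$ be the set of the resulting responses $d$. These are uniformly bounded and 1-Lipschitz.

Let $\mathcal V$ be a space of continuous real functions on $\mathbb P$, and let $P_{\mathcal V}$ be the orthogonal projection onto it in $L^2(\mathbb P)$, applied to each hour. Then $P_{\mathcal V}d$ is the target $\Theta^{\star\mathsf T}\phi$ of [1, Lemma 1], and $\|d-P_{\mathcal V}d\|_\infty$ is the least valid value of $\epsilon_m^{\max}$. Define
$$E_{\rm LS}(K)=\inf_{\dim\mathcal V\le K}\ \sup_{d\in\mathcal D}\|d-P_{\mathcal V}d\|_\infty,$$
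$$E_{\rm MM}(K)=\inf_{\dim\mathcal V\le K}\ \sup_{d\in\mathcal D}\ \min_{\hat d_1,\dots,\hat d_T\in\mathcal V}\|d-\hat d\|_\infty .$$
The lower bounds below cover all continuous bases. The upper bounds use smooth bases, which meet the requirements of [1].

## III. Optimal Basis Sizes for Least-Squares and Minimax Fitting

One prosumer reacts to prices throughout $\mathbb P$. However, a signed average of prosumers can be made to vanish away from any chosen price profile. The next lemma does this while losing only a polynomial factor in $T$ in height.

**Lemma 1.** For $z\in\mathbb P$ and $0<h\le1$, there is a finite combination $B_z=\sum_l\alpha_lx_l^\star$ of responses of standard prosumers, with $W_l\le1$, $\mathbf 1\le x_l^o\le4\cdot\mathbf 1$, $\sum_l|\alpha_l|\le1$ and $\sum_l\alpha_lx_l^o=0$, such that:

1. $B_z(p)$ depends only on $p-z$, and $\|B_z\|_\infty\le h$.
2. $B_z(p)=0$ whenever $\operatorname{osc}(p-z)\ge3h$.
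3. $B_z(z)=\dfrac{h}{8T^3}\left(-\tfrac1n,\dots,-\tfrac1n,1\right)$.

*Proof.* Set $\psi(k)=(-1)^k$ for $0\le k\le n$, and $\psi(T)=\psi(T+1)=0$. For $1\le j\le T$, let $\nu_j=\psi(j-1)-2\psi(j)+\psi(j+1)$. Then $|\nu_j|\le4$ and
$$\sum_{j=1}^T\nu_j(j-k)_+=(-1)^k,\qquad 0\le k\le n. \tag{2}$$
Indeed, the left side has the same second differences as $\psi$ and also vanishes at $T$ and $T+1$.

Put $r=h/T$. For $S\subseteq\{1,\dots,T\}$, define the offset $o^S$ by $o^S_t=r$ for $t\in S\setminus\{T\}$, by $o^S_T=-h$ if $T\in S$, and by zero elsewhere. Prosumer $(S,j)$ has
$$x^o=2\cdot\mathbf 1+z+o^S,\qquad W=jr,\qquad \alpha_{S,j}=\frac{(-1)^{|S|}\nu_j}{4T\,2^T}.$$
The stated bounds on $W$, $x^o$ and the coefficients follow. Each coordinate of $x^o$ depends on the membership of only one hour in $S$, so its alternating sum over $S$ is zero.

With $w=z-p$, formula (1) gives $x_t^\star=(w_t+o_t^S-\theta)_+$ after a shift of $\theta$. Since $\|x^\star\|_2\le W\le h$, part 1 holds.

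For part 2, choose $t$ with $w_t\le\max_sw_s-3h$. No hour receives more than $h$, so every $(S,j)$ has
$$\theta\ge\max_sw_s-2h\ge w_t+r.$$
Hour $t$ therefore receives nothing with either of its offsets. Adding $t$ to $S$, or removing it, preserves the response and reverses the coefficient, so the terms cancel in pairs.

For part 3, take $w=0$. If $T\in S$, then $\theta\ge-h$ and $x_T^\star=0$. If $T\notin S$, the hours in $S$ absorb the first $r|S|$ units and the remainder is shared equally, so $x_T^\star=r(j-|S|)_+/T$. By (2), the last coordinate of $B_z(z)$ is
$$\frac{1}{4T\,2^T}\cdot2^n\cdot\frac rT=\frac h{8T^3}.$$
The other coordinates are equal by symmetry. All coordinates sum to zero because $\sum_S(-1)^{|S|}=0$. ∎

The set $U_z=\{p\in\mathbb P:\operatorname{osc}(p-z)<3h\}$ has volume at most $(6h)^n$, since fixing $p_T$ confines every other price to an interval of length $6h$. Below, $b_z$ denotes the last coordinate of $B_z$.

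**Theorem 1.** Let $T\ge2$ and $K\ge1$.

1. For every $\mathcal V$ of dimension at most $K$, there is a response $d\in\mathcal D$ of a single prosumer with
$$\|d-P_{\mathcal V}d\|_\infty\ge\frac{(256\,T^6K)^{-1/(T-1)}}{96\,T^3}.$$
2. $E_{\rm LS}(K)\le4\sqrt{T-1}\,K^{-1/(T-1)}$.

*Proof.* Let $\phi_k$ be an orthonormal basis of $\mathcal V$, and let $\mathcal K(z,p)=\sum_k\phi_k(z)\phi_k(p)$. Then $\iint\mathcal K^2\le K$, and Cauchy–Schwarz gives
$$\int_{\mathbb P}|(P_{\mathcal V}b_z)(z)|\,dz\le\iint|\mathcal K(z,p)\,b_z(p)|\,dp\,dz\le h\sqrt{K(6h)^n}.$$
For $h=\frac16(256T^6K)^{-1/n}$, the right side is $h/(16T^3)$. Since $b_z(z)=h/(8T^3)$, some $z$ satisfies
$$|(b_z-P_{\mathcal V}b_z)(z)|\ge\frac h{16T^3}.$$
The residual is linear in the response, and $\sum_l|\alpha_l|\le1$. One of the prosumers in Lemma 1 therefore has a residual at least this large, which proves part 1.

For part 2, note that $d$ is a 1-Lipschitz function of $q=(p_t-p_T)_{t<T}\in[-1,1]^n$. Divide this cube into $\lfloor K^{1/n}\rfloor^n$ equal closed cubes, each of diameter at most $4\sqrt nK^{-1/n}$. Retain those whose preimages in $\mathbb P$ have positive volume. These preimages cover $\mathbb P$, because their union is closed and has full measure.

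Choose smooth $\chi_j$ with values in $[0,1]$, equal to one on cube $j$ and zero outside its $\tau$-neighborhood. Use the basis $\chi_j(q)/\sum_i\chi_i(q)$. As $\tau\to0$, these functions converge in $L^2$ to the indicators of the preimages. The least-squares coefficients thus converge, uniformly over $\mathcal D$, to the averages of $d$ on the preimages. Up to an error tending to zero, the fit at $p$ is then a convex combination of values within $4\sqrt nK^{-1/n}+\tau$ of $d(p)$. ∎

In particular, a worst-case residual of at most $\epsilon$ requires
$$K\ge\frac{(96T^3\epsilon)^{-(T-1)}}{256T^6}.$$

The obstruction also reaches the predicted equilibrium utility, which is the quantity bounded in [1, Theorem 2]. Let $\kappa=\max_p\mathcal K(p,p)$. Call a family of bases *well-conditioned* if $\kappa\le C_TK$, as holds for trigonometric bases.

**Proposition 1.** Let $\lambda=(12T,\dots,12T,1)$. For every $\mathcal V$ of dimension $K\ge1$, some population satisfying Assumption 1 has, for the fit $\hat d=P_{\mathcal V}d$,
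$$\Big|\max_{\mathbb P}\tilde g-\max_{\mathbb P}g\Big|\ge c_T\,(K\kappa)^{-1/(2(T-1))}.$$

*Proof.* First, any $z\in\mathbb P$ with $z_T=0$ can be made a sharp optimum. Take the standard prosumer with $W=2$, $x_T^o=4$ and $x^o_t=2+z_t$ for $t<T$. Let $g_0$ be the aggregator's profit from her, and write $y=x^o-x^\star(p)$ and $\Delta=\sum_{t<T}x_t^\star(p)$.

By (1), $x^\star(z)=2e_T$. At every $p\in\mathbb P$, hour $T$ maximizes $x_t^o-p_t$, so $x_T^\star>0$ and $\theta=2+\Delta-p_T\ge1$. Hence $y\ge\mathbf 1$. For $t<T$, also $y_t\le3$ and $z_t-p_t\le x_t^\star+\Delta\le2\Delta$. It follows that
$$\begin{aligned}g_0(p)-g_0(z)&=(\lambda-z)^{\mathsf T}(2e_T-x^\star(p))-(p-z)^{\mathsf T}y\\&\le-(12T-2)\Delta-\|p-z\|_1+12n\Delta\\&\le-\|p-z\|_1.\end{aligned}$$

Form two populations, labeled $+$ and $-$. Each contains this prosumer with weight $1/2$. Population $\pm$ also contains the prosumers of Lemma 1 with $\pm\alpha_l>0$, with weights $\tau|\alpha_l|$. The profit from each standard prosumer of Lemma 1 is $C_T$-Lipschitz. So for a small $\tau\le1/2$ depending only on $T$, the price $z$ is optimal in both games.

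Both populations satisfy Assumption 1 and have the same $d^o$, and $d_+-d_-=\tau B_z$. Their true optimal profits differ by
$$\tau|(\lambda-z)^{\mathsf T}B_z(z)|\ge\frac{\tau h}{8T^3},$$
while their predicted optimal profits differ by at most $\tau\|\lambda\|_2\|P_{\mathcal V}B_z\|_\infty$.

Now set $h=1/(6L)$ and let $z$ range over the grid
$$Z_L=\{0,\tfrac1L,\dots,\tfrac{L-1}L\}^n\times\{0\}.$$
The sets $U_z$ are disjoint and have volume at most $L^{-n}$. Cauchy–Schwarz gives
$$\sum_{z\in Z_L}\|P_{\mathcal V}B_z\|_{L^2}^2\le h^2L^{-n}\sum_k\sum_z\int_{U_z}\phi_k^2\le Kh^2L^{-n}.$$
Thus some $z$ has
$$\|P_{\mathcal V}B_z\|_\infty\le\sqrt\kappa\,\|P_{\mathcal V}B_z\|_{L^2}\le h\sqrt{K\kappa}\,L^{-n}.$$
Take $L=\lceil(16T^3\|\lambda\|_2\sqrt{K\kappa})^{1/n}\rceil$. The predictions then differ by at most $\tau h/(16T^3)$, so one of them is wrong by at least $\tau h/(32T^3)$. ∎

The next theorem shows that much smaller linear models do contain good approximations, although least squares does not select them.

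**Theorem 2.** For $T\ge2$ and $K\ge1$,
$$\frac{1}{192\,T^3}\,K^{-\frac12-\frac1{T-1}}\le E_{\rm MM}(K)\le C_T\,K^{-\frac12-\frac1{T-1}}.$$
The upper bound is attained by a smooth basis depending only on $T$ and $K$. Moreover, $E_{\rm MM}(K)\ge1/(6T^3)$ whenever $K\le2^{T-2}$.

*Proof.* The upper bound is proved in Appendix A. For the lower bounds, suppose that $\mathcal V$ approximates all of $\mathcal D$ within $\epsilon$. It then approximates every $b_z$ within $\epsilon$.

Take $L=\lceil(2K)^{1/n}\rceil\le4K^{1/n}$, $h=1/(3L)$ and distinct points $z_1,\dots,z_{2K}\in Z_L$. By Lemma 1, the matrix $[b_{z_i}(z_j)]$ is $h/(8T^3)$ times the identity. It is entrywise within $\epsilon$ of a matrix of rank at most $K$. By the Eckart–Young theorem, the squared Frobenius error is at least the sum of all but the $K$ largest squared singular values. Hence $(2K)^2\epsilon^2\ge K(h/(8T^3))^2$, which gives the first bound.

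For the last claim, let $S,A\subseteq\{1,\dots,n\}$. At the price $(\mathbf 1-\mathbf 1_A)/T$, the standard prosumer with $x^o=\mathbf 1_{S\cup\{T\}}$ and $W=j/T$, $1\le j\le T$, has
$$x_T^\star=\frac{(j-|S\cap A|)_+}{T(|S|+1)}.$$
By (2), a combination over $j$ with total absolute coefficient at most $4T^3$ equals $(-1)^{|S\cap A|}$. This Hadamard matrix has order $2^n$ and all singular values equal to $2^{n/2}$. Therefore $(4T^3\epsilon)^2\ge1-K2^{-n}\ge1/2$. ∎

**Corollary 1.** Under Assumption 1, use the basis of Theorem 2 and independent uniform prices $p^1,p^2,\dots$. Choose $\hat d$ to minimize $\max_{j\le J}\|d(p^j)-\hat d(p^j)\|_2$, which is a convex program. Almost surely,
$$\limsup_{J\to\infty}\Big(|\max\tilde g-\max g|+\max g-g(\hat p)\Big)\le C_T\|\lambda\|_2K^{-\frac12-\frac1{T-1}}.$$

*Proof.* Let $\epsilon$ be the upper bound in Theorem 2. Every fit has residual at most $\epsilon$ at its samples. The samples are almost surely dense, so finitely many of them determine an element of $\mathcal V$. The subsequent fits thus have bounded coefficients and a common Lipschitz constant. Hence $\limsup_J\|d-\hat d\|_\infty\le\epsilon$. The expression in the statement is at most $3\|g-\tilde g\|_\infty\le3\|\lambda\|_2\|d-\hat d\|_\infty$. ∎

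## IV. Divergence Example

Lemma 1 of [1] appeals to the Weierstrass theorem, which suggests polynomial bases. Let $P_m$ be the least-squares projection onto polynomials of total degree at most $m$, and let $\tilde g_m$ be the resulting predicted profit.

Consider one standard prosumer with
$$x^o=(1,2,\dots,2),\qquad W=T-1. \tag{3}$$
Let $\bar p$ be the mean of all prices and $s$ the mean of $p_2,\dots,p_T$. Her response on $\mathbb P$ is
$$d(p)=\begin{cases}x^o-p-(1-\bar p)\mathbf 1,&p_1\le s,\\ (0,\ 1-p_2+s,\ \dots,\ 1-p_T+s),&p_1\ge s.\end{cases} \tag{4}$$
Indeed, this vector has the form (1) and sums to $W$, so it is optimal without the upper bounds. It also satisfies $d(p)\le x^o$.

With $v=e_1-\mathbf 1/T$ and $\xi=2p-\mathbf 1\in[-1,1]^T$, formula (4) becomes
$$d=\text{(affine function)}+\frac T{4n}f(\xi)\,v,\qquad f(\xi)=|v^{\mathsf T}\xi|. \tag{5}$$
The response thus has only one kink.

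**Lemma 2.** Let $T\ge5$ and $\beta=(T-4)/2$.

1. The numbers $S_m=(P_mf)(1,-1,\dots,-1)$ satisfy $\limsup S_m/m^\beta>0$ and $\liminf S_m/m^\beta<0$.
2. For fixed $\delta>0$, $|f-P_mf|=o(m^\beta)$ uniformly over the points $\xi$ with at least three coordinates in $[-1+\delta,1-\delta]$.

*Proof.* See Appendix B. ∎

**Theorem 3.** Let $T\ge5$ and $a\ge1$, and let the population be the prosumer (3). For every $\lambda$ with $\min_t\lambda_t=1$, there are $c>0$ and an infinite set $\mathcal M$ of degrees with the following properties.

1. $\max\tilde g_m\ge c\,m^{(T-4)/2}$ for $m\in\mathcal M$. The largest residual and the norm of the submitted bid grow at least at this rate along $\mathcal M$.
2. For every $\delta>0$ and all large $m\in\mathcal M$, each maximizer $\hat p_m$ of $\tilde g_m$ has at most two coordinates in $[\delta,1-\delta]$.
3. If $\lambda=(1,T+2,\dots,T+2)$, the unique Stackelberg price is $(0,\frac12,\dots,\frac12)$, and
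$$\liminf_{m\in\mathcal M}\big(\max g-g(\hat p_m)\big)\ge\tfrac17 .$$

*Proof.* By (5), for $m\ge1$,
$$\tilde g_m(p)=g(p)+\frac T{4n}\,v^{\mathsf T}(\lambda-p)\,(f-P_mf)(\xi).$$
Since $f$ is even, $P_mf$ equals $S_m$ at both $p=e_1$ and $p=\mathbf 1-e_1$. At these corners $v^{\mathsf T}(\lambda-p)=v^{\mathsf T}\lambda\mp n/T$, and at least one of these numbers is nonzero. Part 1 of Lemma 2 supplies infinitely many degrees at which $S_m$ is large with the opposite sign. This gives the bound on $\max\tilde g_m$. The claims about the residual and the bid follow because $g$ and $\lambda-p$ are bounded.

By part 2 of Lemma 2, $\tilde g_m=o(m^\beta)$ uniformly over the prices with three coordinates in $[\delta,1-\delta]$. This proves part 2.

For part 3, substitute (4) into $g$. If $p_1\ge s$, then
$$g=\mathbf 1^{\mathsf T}\lambda-\mathbf 1^{\mathsf T}p-\sum_{t\ge2}(p_t-s)^2\le\mathbf 1^{\mathsf T}\lambda.$$
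If $p_1\le s$, then
$$g=\mathbf 1^{\mathsf T}\lambda+\frac n{4T}-Tp_1-\frac nT\Big(s-p_1-\frac12\Big)^2-\sum_{t\ge2}(p_t-s)^2 .$$
These formulas identify the unique optimum. In the first region, the loss is at least $n/(4T)\ge1/5$. In the second, put $\sigma=|s-\frac12|$. Since $(s-p_1-\frac12)^2\ge\sigma^2-p_1$, the loss is at least $\frac45\sigma^2+\sum_{t\ge2}(p_t-s)^2$.

By part 2, at least two of the last $T-1$ coordinates of $\hat p_m$ are within $o(1)$ of $\{0,1\}$. The loss in the second region is therefore at least
$$\tfrac45\sigma^2+2(\tfrac12-\sigma)^2-o(1)\ge\tfrac17-o(1).\qquad∎$$

**Remark 2.** For $T=24$, the predicted profit grows at least as $m^{10}$ along $\mathcal M$. In part 3, optimal pricing gains less than $1/4$ over posting $p=0$, so more than half of this gain is lost.

Three limitations should be noted. First, the results count basis functions and do not bound the number of price signals. Second, the last claim of Theorem 2 forces $C_T$ to be at least exponential in $T$, so its basis is an asymptotic construction and not a practical design for $T=24$. Third, Proposition 1 matches Theorem 1 only for well-conditioned bases, and it concerns predicted profit. A loss in realized profit is proved only for the polynomial bases of Theorem 3.

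## V. Conclusion and Future Work

For fixed $T$, no basis can bring the worst-case approximation error of [1] below order $K^{-1/(T-1)}$, and a smoothed grid attains this order. A minimax fit with a suitable basis gains exactly a factor of order $\sqrt K$. For $T\ge5$, least squares with total-degree polynomials can diverge on a response with a single kink.

It remains open to find the joint dependence of $E_{\rm MM}$ on $K$ and $T$, and the optimal realized profit loss of least squares over all bases.

## VI. Appendix

### A. Proof of the Upper Bound in Theorem 2

The weights in a population sum to at most one. It therefore suffices to approximate each coordinate $x_t^\star$ of every standard prosumer, with arbitrary $x^o$ and $W$.

#### 1) Part 1: Reduction to the Translates of One Function

Each hour is at its lower bound, at its upper bound, or in the set $F$ of free hours. For each such pattern, the optimality conditions make $x_t^\star$ affine, with gradient $0$ if $t\notin F$ and $\mathbf 1_F/|F|-e_t$ otherwise. There are thus at most $3^T$ pieces $\ell_i$. Their gradients lie in a fixed finite subset of the $n$-dimensional space $\mathbf 1^\perp$ and have $1$-norm at most two.

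A continuous piecewise affine function on $\mathbb R^T$ is a minimum of maxima of its pieces [13]. The identity
$$\min_{i\in I}y_i=\sum_{\emptyset\ne I'\subseteq I}(-1)^{|I'|+1}\max_{i\in I'}y_i \tag{6}$$
then writes $x_t^\star$ as a signed sum of at most $C_T$ functions $\max_{i\in S}\ell_i$.

The sets $S$ can be reduced to size at most $n+1$, following Wang and Sun [14]. If $|S|>n+1$, there is a nonzero $\alpha$ with $\sum_{i\in S}\alpha_i=0$ for which $\sum_{i\in S}\alpha_i\ell_i$ is constant. Choose its sign so that the constant is nonpositive, and let $I=\{i:\alpha_i>0\}$. Then $\min_I\ell_i\le\max_{S\setminus I}\ell_i$ everywhere, so
$$\max_{j\in S\setminus I}\ell_j=\min_{i\in I}\ \max_{j\in(S\setminus I)\cup\{i\}}\ell_j .$$
Expanding the right side by (6) expresses $\max_S\ell_i$ as a signed sum of maxima over proper subsets of $S$. Iterating leaves at most $C_T$ terms.

In each term, discard the functions that never attain the maximum on $\mathbb P$. Repeat one of the others if necessary, so that the term is $\max(\ell_0,\dots,\ell_n)$. Each $\ell_i-\ell_0$ vanishes somewhere on $\mathbb P$, so $|\ell_i-\ell_0|\le4$ there.

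Let $\sigma_0$ be the 1-periodic indicator of $[0,\frac14]$, and let $\sigma_1=\dots=\sigma_n$ be that of $[0,\frac12]$. On the torus $\mathbb R^n/\mathbb Z^n$, define
$$G(z)=\int_0^1\sigma_0(s)\prod_{i=1}^n\sigma_i(s-z_i)\,ds .$$
If all $|z_i|\le\frac18$, then $G(z)=\frac14-\max(0,z_1,\dots,z_n)$. Substituting $z_i=(\ell_i-\ell_0)/32$ gives, on $\mathbb P$,
$$\max(\ell_0,\dots,\ell_n)=\ell_0+8-32\,G(Ap-b). \tag{7}$$
The matrix $A$ belongs to a finite set depending only on $T$. It remains to approximate all translates of $G$ from one space.

#### 2) Part 2: Approximation of One Frequency Block

This step is classical. It combines the discretization of trigonometric polynomials [7] with a finite-field estimate for the width of the $\ell_1$ ball [15]. A proof is included for completeness.

*Claim.* Let $N_1,\dots,N_n$ be positive integers, $M=\prod_iN_i$, and $0<\mu\le M$. There is a space of trigonometric polynomials, of dimension at most $\mu$, that approximates every real trigonometric polynomial $\varphi$ of coordinate degrees at most $N_i$ with uniform error at most
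$$C_T\,M\|\varphi\|_{L^1}\,\mu^{-1/2}\big(1+\log(M/\mu)\big). \tag{8}$$

Let $V$ be the tensor product of the de la Vallée Poussin kernels of orders $N_i$. Let $\Gamma$ be the uniform grid with $4N_i$ points in direction $i$, so that $|\Gamma|=4^nM$. Then $\varphi=\varphi*V$, and exact quadrature gives
$$\varphi(z)=\frac1{|\Gamma|}\sum_{y\in\Gamma}\varphi(y)V(z-y),\qquad\frac1{|\Gamma|}\sum_{y\in\Gamma}|V(z-y)|\le3^n .$$
The inequality holds because each factor of $V$ is twice one Fejér kernel minus another. With $\varphi=\varphi*V$, it also gives $\sum_y|\varphi(y)|\le3^n|\Gamma|\,\|\varphi\|_{L^1}$. So it suffices to approximate every unit vector of $\mathbb R^\Gamma$, in the maximum norm, within $C_T\mu^{-1/2}(1+\log(M/\mu))$ from one subspace of dimension at most $\mu$.

If $\mu<4$, use the zero subspace. Otherwise choose a prime $q\in[\sqrt\mu/2,\sqrt\mu]$, and put $D=\lfloor\log_q|\Gamma|\rfloor$. Assign distinct polynomials of degree at most $D$ over $\mathbb F_q$ to the grid points. The normalized indicators of their graphs are unit vectors in $\mathbb R^{q^2}$, with pairwise inner products in $[0,D/q]$. Their Gram matrix has rank at most $\mu$ and is entrywise within $D/q$ of the identity. Since $\mu\le q^4$, we have $D\le4+\log_2(|\Gamma|/\mu)$. The column space of this matrix proves the claim.

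#### 3) Part 3: Allocation of the Basis Functions

Differences of dyadic de la Vallée Poussin means give $\sigma_i=\sum_{j\ge0}\sigma_{i,j}$ in $L^1$, where $\sigma_{i,j}$ has degree at most $2^{j+1}$. Since $\sigma_i$ has bounded variation, Jackson's inequality in $L^1$ gives $\|\sigma_{i,j}\|_{L^1}=O(2^{-j})$.

For $\mathbf j=(j_0,\dots,j_n)$, define $G_{\mathbf j}$ like $G$, with $\sigma_{i,j_i}$ in place of $\sigma_i$. Put
$$j^*=\max_ij_i,\qquad\delta=\sum_i(j^*-j_i),\qquad M_{\mathbf j}=2^{nj^*-\delta}.$$
By Fubini's theorem, $\|G_{\mathbf j}\|_{L^1}\le C_T2^{-\sum_ij_i}$. Equivalently,
$$M_{\mathbf j}\|G_{\mathbf j}\|_{L^1}\le C_T2^{-j^*}. \tag{9}$$

Integration over $s$ forces the frequencies of the $n+1$ factors to sum to zero. Any $n$ of these frequencies are therefore integer coordinates for the frequency lattice. Omit one with index $j^*$. After the corresponding automorphism of the torus, $G_{\mathbf j}$ and all its translates fall under the claim, with $M=2^nM_{\mathbf j}$. In particular, the grid formulas and (9) give $\|G_{\mathbf j}\|_\infty\le C_T2^{-j^*}$. Hence $G=\sum_{\mathbf j}G_{\mathbf j}$ converges uniformly.

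Let $K_0=2^{nL}$ for an integer $L\ge0$. With $r=j^*-L$, give block $\mathbf j$ the budget
$$\mu_{\mathbf j}=K_0\,2^{-(|r|+\delta)/(n+2)} .$$
At most $(1+\delta)^{n+1}$ blocks share a pair $(r,\delta)$, so $\sum_{\mathbf j}\mu_{\mathbf j}\le C_TK_0$.

If $M_{\mathbf j}\le\mu_{\mathbf j}$, include all trigonometric polynomials of that block. This uses at most $C_T\mu_{\mathbf j}$ dimensions and causes no error.

Otherwise, $nr-\delta>-(|r|+\delta)/(n+2)$, which forces $r\ge1$ and $\delta<(n+1)r$. Consequently,
$$\mu_{\mathbf j}\ge K_02^{-r},\qquad M_{\mathbf j}/\mu_{\mathbf j}\le2^{(n+1)r}.$$
By (8) and (9), all translates of this block are approximated within $C_T2^{-L}K_0^{-1/2}\,r\,2^{-r/2}$. There are at most $C_Tr^{n+1}$ such blocks for each $r$. The total error is therefore at most
$$C_T2^{-L}K_0^{-1/2}\sum_{r\ge1}r^{n+2}2^{-r/2}\le C_TK_0^{-1/2-1/n}.$$

Finally, compose this space with each of the finitely many matrices $A$ in (7), and add the affine functions. The result is a smooth space of dimension at most $C_TK_0$ that approximates every $x_t^\star$ within $C_TK_0^{-1/2-1/n}$. Take the largest $L$ for which this dimension bound is at most $K$. If there is none, then $K\le C_T$ and the constant functions suffice. ∎

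### B. Proof of Lemma 2

Let $L_k$ be the Legendre polynomials, with $L_k(1)=1$. For complex $|w|<1$, put
$$\pi_w(x,y)=\sum_{k\ge0}(k+\tfrac12)w^kL_k(x)L_k(y).$$
The Legendre generating function gives
$$\pi_w(y):=\pi_w(1,y)=\frac{1-w^2}{2(1-2wy+w^2)^{3/2}},\qquad\int_{-1}^1\pi_w=1.$$

For $y=\cos\theta$ with $0\le\theta\le\pi$, let $D_1\le D_2$ be the two numbers $|1-we^{\pm i\theta}|$. Then $|1-2wy+w^2|=D_1D_2$, while $|1-w^2|\le2D_2$ and $\sin\theta\le2D_2$. Hence $|\pi_w(\cos\theta)|\sin\theta\le2\sqrt2\,D_1^{-3/2}$, and integration yields
$$\|\pi_w\|_{L^1}=O\big((1-|w|)^{-1/2}\big). \tag{10}$$

#### 1) Part 1: Growth at the Corner

Put $\gamma_t=|v_t|>0$. Reflecting the last $n$ variables gives
$$F(w):=(1-w)\sum_{m\ge0}S_mw^m=\int_{[-1,1]^T}|\gamma^{\mathsf T}\xi|\prod_t\pi_w(\xi_t)\,d\xi .$$
Take $w=i\rho$ with $\rho\uparrow1$, and set $\eta=(1-\rho^2)/(2\rho)$, so that $\eta\sim1-\rho$. Then
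$$\pi_{i\rho}(y)=A_\rho(\eta-iy)^{-3/2},\qquad A_\rho\to2^{-3/2}.$$

Define $H(\omega)=\int_{-1}^1\pi_{i\rho}(y)e^{-i\omega y}dy$. Apply Fourier inversion to
$$(\eta-iy)^{-3/2}=\frac2{\sqrt\pi}\int_0^\infty\omega^{1/2}e^{-\eta\omega}e^{i\omega y}\,d\omega .$$
The integral over $|y|>1$ is bounded independently of $\eta$. Therefore, uniformly in $\omega\in\mathbb R$ and $\rho\in[\frac12,1)$,
$$H(\omega)=4\sqrt\pi A_\rho\,\omega_+^{1/2}e^{-\eta\omega}+O(1). \tag{11}$$

The formula $|y|=\pi^{-1}\int_0^\infty(2-2\cos\omega y)\,\omega^{-2}d\omega$ gives
$$F(i\rho)=\frac1\pi\int_0^\infty\frac{2-\prod_tH(\gamma_t\omega)-\prod_tH(-\gamma_t\omega)}{\omega^2}\,d\omega .$$
For $\omega\le1$, the numerator is $O(1)$ by (11). It is also $O(\omega^2\eta^{-T/2})$, by (10) and $2-2\cos y\le y^2$. This range contributes $O(\eta^{-T/4})$.

For $\omega\ge1$, estimate (11) shows that the numerator equals
$$-(4\sqrt\pi A_\rho)^T\Big(\prod_t\gamma_t\Big)^{1/2}\omega^{T/2}e^{-\eta\|\gamma\|_1\omega}+O\big(1+\omega^{(T-1)/2}e^{-\eta\omega/T}\big).$$
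The main term contributes a quantity of exact order $\eta^{-(T-2)/2}$, and the remainder contributes $O(\eta^{-(T-3)/2})$. For $T\ge5$, both error exponents are smaller than $(T-2)/2=\beta+1$. Thus, for $\rho$ near one,
$$\sum_m|S_m|\rho^m\ge\frac{|F(i\rho)|}{\sqrt2}\ge c_T(1-\rho)^{-\beta-1}.$$

On the real axis, $\pi_\rho$ is a probability density. Hence $0\le F(\rho)\le2$ and $\sum_mS_m\rho^m=O((1-\rho)^{-1})$. Since $\beta>0$, both $\sum_m(S_m)_+\rho^m$ and $\sum_m(-S_m)_+\rho^m$ are at least $c_T(1-\rho)^{-\beta-1}$ for $\rho$ near one. A sequence of size $o(m^\beta)$ has generating function $o((1-\rho)^{-\beta-1})$. So neither $(S_m)_+$ nor $(-S_m)_+$ is $o(m^\beta)$, which proves part 1.

#### 2) Part 2: Smaller Error with Three Interior Coordinates

Let $m\ge2$ and $|w|=1-1/m$. Laplace's formula
$$L_k(x)=\frac1\pi\int_0^\pi\big(x+i\sqrt{1-x^2}\cos\varphi\big)^kd\varphi$$
shows that $\pi_w(x,\cdot)$ is an average of functions $\pi_{w'}$ with $|w'|\le|w|$. By (10),
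$$\|\pi_w(x,\cdot)\|_{L^1}=O(\sqrt m)\quad\text{for all }x\in[-1,1]. \tag{12}$$

Stieltjes' estimate [16, Theorem 8.21.5] gives, uniformly for $k\ge1$ and $0<\theta<\pi$,
$$L_k(\cos\theta)=\sqrt{\frac2{\pi k\sin\theta}}\;\zeta_k(\theta)+O\big((k\sin\theta)^{-3/2}\big),$$
where $\zeta_k(\theta)=\cos((k+\frac12)\theta-\frac\pi4)$. For $x=\cos\alpha\in[-1+\delta,1-\delta]$ with $0<\alpha<\pi$, it follows that
$$(k+\tfrac12)L_k(x)L_k(\cos\theta)\sin\theta=\frac2\pi\sqrt{\frac{\sin\theta}{\sin\alpha}}\,\zeta_k(\alpha)\zeta_k(\theta)+O_\delta\Big(\frac1{k\sqrt{\sin\theta}}\Big).$$
Multiply by $w^k$ and sum over $k\ge1$. The main terms form four geometric series, bounded by $O_\delta(|1-we^{i(\pm\alpha\pm\theta)}|^{-1})$. Each has integral $O_\delta(\log m)$ over $\theta$. So does the remainder, because $\sum_k|w|^k/k=\log m$. Thus
$$\|\pi_w(x,\cdot)\|_{L^1}=O_\delta(\log m)\quad\text{for }|x|\le1-\delta. \tag{13}$$

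By Cauchy's formula, the kernel of $P_m$ is
$$\mathcal K_m(\xi,\xi')=\frac1{2\pi i}\oint_{|w|=1-1/m}\frac{\prod_t\pi_w(\xi_t,\xi_t')}{(1-w)w^{m+1}}\,dw .$$
Apply (13) to three interior coordinates and (12) to the others. The contour integral adds one logarithm, so
$$\|\mathcal K_m(\xi,\cdot)\|_{L^1}=O_{\delta,T}\big(m^{(T-3)/2}\log^4m\big).$$

By Jackson's theorem, $|y|$ is within $O(1/m)$ of a polynomial of degree at most $m$ on $[-2,2]$. Hence $f$ is within $O(1/m)$ of a polynomial that $P_m$ reproduces. Therefore
$$|f-P_mf|(\xi)=O_{\delta,T}\big(m^{(T-5)/2}\log^4m\big)=o(m^\beta).\qquad∎$$
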